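\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\SPD}{\mathbb{S}_{++}^n}
\newcommand{\dy}{\coloneqq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

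\title{A Dimension-Free Formula for $\ell^1$ and Other Separable Transport Costs
between Gaussians with Application to Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport (OT) between mixture models needs the transport cost between
individual components. For the $\ell^1$ cost and other separable, non-quadratic
costs, no general expression is available even for two Gaussians, unless their
coordinates have the same correlation structure. We determine these costs up to a
factor that does not depend on the dimension. Suppose that one of the two Gaussians
has a correlation matrix with condition number $\kappa$, the other being arbitrary.
We prove that for every coupling there is an affine transport map whose root mean
square displacement, in each coordinate, is at most $C\sqrt{1+\log\kappa}$ times the
mean absolute displacement of the coupling. The dependence on $\kappa$ is optimal.
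It follows that the $\ell^1$-Wasserstein distance equals, up to this factor, the
value of an explicit second-order cone program. The proof constructs convex
Kantorovich potentials with constrained gradients from a nonlinear
Ornstein--Uhlenbeck equation. We apply the result to Gaussian mixtures with full
covariances and to the $\bar\rho$ distance with absolute error between stationary
Gaussian processes.
\end{abstract}

\section{Introduction}

A predictor is often trained on one distribution and used on another. Domain
adaptation tries to compensate for this, and optimal transport (OT) supplies both a
measure of the discrepancy and a way to move the data~\cite{CFTR,Villani}. Matching
large samples point by point is expensive. A common remedy is to fit a mixture model
to each sample and match the components. Delon and Desolneux~\cite{DD} developed
this approach for Gaussian mixtures and the quadratic cost, and Dusson, Ehrlacher and
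Nouaime~\cite{DEN} carried it over to other atoms. Luo and Zhang~\cite{LZ} recently
extended it to Minkowski-type metrics built on separable costs
\begin{equation}\label{eq:LZcost}
  c(x-y)=\sum_{i=1}^n\lambda_i\,\varphi(\eta_i|x_i-y_i|).
\end{equation}
In their comparison of $\varphi(t)=t$ with $\varphi(t)=t^2$, the best accuracy for
each feature extractor is obtained with the former, that is, with the $\ell^1$ cost.

All of these methods need the transport cost between two atoms. For Gaussians and
the quadratic cost it is classical~\cite{DL}. For the costs~\eqref{eq:LZcost}, the
problem splits into one-dimensional ones when the two measures share a copula
(see~\cite{AJ}), and in particular when both covariances are diagonal, as in the
experiments of~\cite{LZ}. Beyond this case, exact solutions are scarce. It is shown
in~\cite[Section~5]{LZ} that a cost for which sufficiently many affine maps are
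optimal must be quadratic. Brizzi and Portinale~\cite{BP} found a related obstruction
for powers of the Euclidean norm, and explicit $L^1$-optimal couplings are known only
for special classes~\cite{PR}. Nor can one simply reuse the quadratic optimal map: its
$\ell^1$ cost can exceed the optimum by a factor of order $\sqrt n$, even for
well-conditioned covariances (Remark~\ref{rm:brenier}).

It is therefore natural to look for a formula that is correct up to a dimension-free
factor, like the one of Devroye, Mehrabian and Reddad~\cite{DMR} for the total
variation distance. The difficulty is the lower bound. An $\ell^1$-efficient coupling
may move each coordinate rarely but far, and replacing it by a Gaussian coupling with
the same covariance then increases the cost. A union bound over the coordinates
limits the gap between Gaussian and general couplings to $\sqrt{\log n}$
(Remark~\ref{rm:logn}). This loss is familiar from the projection of
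$\ell^1_n$-valued functions onto linear ones~\cite{Pisier}. To our knowledge, no
dimension-free formula was known, even when one of the two measures is the standard
Gaussian.

In this article we show that the governing parameter is the conditioning of the
correlations. Let $\mu_0,\mu_1$ be Gaussians on $\R^n$, and let $\kappa$ be the
condition number of the correlation matrix of $\mu_0$. For \emph{every} coupling
$(X,Y)$ of $\mu_0$ and $\mu_1$, we find an affine map $T$ with $T_\#\mu_0=\mu_1$ and
\begin{equation}\label{eq:intro}
  \bigl(\E|T(X)_i-X_i|^2\bigr)^{1/2}
  \leqslant C\sqrt{1+\log\kappa}\;\E|Y_i-X_i|,\qquad i=1,\dots,n,
\end{equation}
where $C$ is a universal constant. Our contributions are the following.
\begin{enumerate}
  \item \textbf{Convex Potentials with Constrained Gradients}: A convex quadratic
  function can be replaced by a convex function whose gradient lies in a prescribed
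  convex set, with a dimension-free bound on the change in the mean Hessian
  (Theorem~\ref{thm:potential}).
  \item \textbf{Sharp Domination by Affine Maps}: We prove~\eqref{eq:intro}
  (Theorem~\ref{thm:main}) and show that the order $\sqrt{\log\kappa}$ cannot be
  improved (Theorem~\ref{thm:sharp}).
  \item \textbf{Formulas for Separable Costs}: Every convex separable cost with a
  doubling property is evaluated, up to a dimension-free factor, by a convex program
  over $n\times n$ matrices (Theorem~\ref{thm:formula}). If one covariance is
  diagonal, the $\ell^1$-Wasserstein distance is given up to a universal constant by
  Cholesky factors (Corollary~\ref{cor:cholesky}).
  \item \textbf{Mixtures and Stationary Processes}: We extend the component-level
  method of~\cite{LZ} to full covariances, with an approximation guarantee. We also
  obtain a two-sided analogue, for absolute error, of the formula of Gray, Neuhoff
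  and Shields~\cite{GNS} for squared error.
\end{enumerate}

Section~\ref{sec:pre} fixes notation and collects facts on quadratic transport.
Section~\ref{sec:potential} constructs the potentials. Section~\ref{sec:comparison}
proves~\eqref{eq:intro} and its sharpness. Section~\ref{sec:formula} derives the
formulas, Section~\ref{sec:app} gives the applications, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We refer to~\cite{Villani} for background on OT. The letter $C$ denotes universal
constants, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm.
We write $\SPD$ for the symmetric positive definite matrices and $\preceq$ for the
semidefinite order. The Gaussians being transported have covariances in $\SPD$.

\begin{definition}[Diagonal condition number]
For $\Sigma\in\SPD$, let $\kappa(\Sigma)$ be the least $\kappa\geqslant1$ such that
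$D\preceq\Sigma\preceq\kappa D$ for some diagonal matrix $D$. We also set
$\Lambda(\kappa)\dy\sqrt{1+\log\kappa}$.
\end{definition}

The number $\kappa(\Sigma)$ does not change when the coordinates are rescaled. It
equals $1$ for diagonal $\Sigma$. It is bounded by the condition number of $\Sigma$
and by that of its correlation matrix.

\subsection{Transport distances}

With infima taken over all couplings $(X,Y)$ of $\mu_0$ and $\mu_1$, and with
$\eta\in(0,\infty)^n$, let
\[
  \W_{1,\eta}\dy\inf\sum_i\eta_i\,\E|Y_i-X_i|,\qquad
  \W_2^2\dy\inf\sum_i\E|Y_i-X_i|^2,\qquad
  \W_{*}^2\dy\inf\sum_i\bigl(\E|Y_i-X_i|\bigr)^2 .
\]
The auxiliary distance $\W_*$ is in the spirit of those of Marton~\cite{Marton}. It
satisfies the triangle inequality by the gluing lemma, and $\W_*\leqslant\W_2$.
Neither $\W_*$ nor $\W_2$ increases when both measures are convolved with the same
law. The distance $\W_2$ does not increase under a linear contraction. For centered
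Gaussians we use the covariances as arguments, as in $\W_2(\Sigma_0,\Sigma_1)$.

\subsection{Quadratic transport between Gaussian distributions}

For $\Sigma_0,\Sigma_1\in\SPD$ there is a unique $A\in\SPD$ with
$A\Sigma_0A=\Sigma_1$, and $\W_2(\Sigma_0,\Sigma_1)=\|(A-I)\Sigma_0^{1/2}\|_F$;
see~\cite{DL}. We call $A$ the quadratic optimal map. If the covariances commute,
then $\W_2(\Sigma_0,\Sigma_1)=\|\Sigma_1^{1/2}-\Sigma_0^{1/2}\|_F$.

\begin{definition}[Splittings]\label{def:split}
Let $\bar\Sigma\dy(\Sigma_0+\Sigma_1)/2$. We define
\[
  \B\dy\{B\in\R^{n\times n}:B+B^\T=\Sigma_1-\Sigma_0\},\qquad
  r_i(B)\dy\bigl(B\bar\Sigma^{-1}B^\T\bigr)_{ii}^{1/2}.
\]
\end{definition}

Up to a factor $2$, the numbers $r_i(B)$ describe the possible root mean square
displacements. The next lemma is a matrix version of the comparison between $\W_2$
and the $\dot H^{-1}$ norm~\cite{Peyre}.

\begin{lemma}\label{lem:flow}
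Let $\Sigma_0,\Sigma_1\in\SPD$ and $X\sim\N(0,\Sigma_0)$.
\begin{itemize}
  \item[(i)] For every coupling $(X,Y)$ with $Y\sim\N(0,\Sigma_1)$, there is
  $B\in\B$ such that $r_i(B)\leqslant\|Y_i-X_i\|_{L^2}$ for all $i$.
  \item[(ii)] For every $B\in\B$, there is a matrix $S$ such that
  $S\Sigma_0S^\T=\Sigma_1$ and $\|(SX-X)_i\|_{L^2}\leqslant2r_i(B)$ for all $i$.
  \item[(iii)] If $0\preceq\Gamma\preceq\Sigma_0$, then
  $\W_2(\Sigma_0,\Sigma_1)\leqslant2\sqrt3\,\W_2(\Sigma_0+\Gamma,\Sigma_1+\Gamma)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\bar X\dy(X+Y)/2$ and $B\dy\E[(Y-X)\bar X^\T]$. Then $B\in\B$. Since
$\E\ip{\bar X}{u}^2\leqslant u^\T\bar\Sigma u$, we have
$(Bu)_i\leqslant\|Y_i-X_i\|_{L^2}\,|\bar\Sigma^{1/2}u|$ for every $u\in\R^n$, which
is the claim.

(ii) Let $\Sigma_t\dy(1-t)\Sigma_0+t\Sigma_1$, and solve
$\dot S_t=B\Sigma_t^{-1}S_t$ with $S_0=I$. Both $S_t\Sigma_0S_t^\T$ and $\Sigma_t$
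solve $\dot P=B\Sigma_t^{-1}P+P\Sigma_t^{-1}B^\T$ with initial value $\Sigma_0$, so
they coincide. Put $S\dy S_1$. As $\Sigma_t\succeq2\min(t,1-t)\bar\Sigma$,
\[
  \|(SX-X)_i\|_{L^2}\leqslant\int_0^1\bigl(B\Sigma_t^{-1}B^\T\bigr)_{ii}^{1/2}\,dt
  \leqslant r_i(B)\int_0^1\frac{dt}{\sqrt{2\min(t,1-t)}}=2r_i(B).
\]

(iii) The two pairs have the same set $\B$, and
$\bar\Sigma+\Gamma\preceq3\bar\Sigma$. Apply (i) to an optimal coupling of the second
pair, and then (ii) to the first pair.
\end{proof}

We also need triangular maps. The computation in part (ii) below is the Gaussian case
of Talagrand's proof of his transport inequality~\cite{Talagrand}. For the link
between triangular maps and strongly anisotropic costs, see~\cite{CGS}.

\begin{lemma}[Triangular splitting]\label{lem:chol}
Let $\Sigma_0=\diag(\sigma_1^2,\dots,\sigma_n^2)$. Let $L$ be the lower triangular
Cholesky factor of $\bar\Sigma$, and let $\ell_i$ be the Euclidean norm of the $i$-th
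row of $L-\Sigma_0^{1/2}$.
\begin{itemize}
  \item[(i)] There is $B\in\B$ with $r_i(B)\leqslant(1+\sqrt2)\ell_i$ for all $i$.
  \item[(ii)] For every $k\leqslant n$ and every coupling $(X,Y)$ of the marginals of
  $\N(0,\Sigma_0)$ and $\N(0,\Sigma_1)$ on the first $k$ coordinates,
  \[
    \sum_{i\leqslant k}\ell_i^2/\sigma_i^2
    \leqslant\sum_{i\leqslant k}\E|Y_i-X_i|^2/\sigma_i^2 .
  \]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $B\dy(L-\Sigma_0^{1/2})(L+\Sigma_0^{1/2})^\T$. Then
$B+B^\T=2(\bar\Sigma-\Sigma_0)=\Sigma_1-\Sigma_0$. The operator norm of
$\bar\Sigma^{-1/2}(L+\Sigma_0^{1/2})$ is at most $1+\sqrt2$, because
$\Sigma_0\preceq2\bar\Sigma$.

(ii) Let $H$ and $S$ be the leading $k\times k$ blocks of $\Sigma_0^{-1/2}L$ and of
$\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$. Then $HH^\T=(I+S)/2$. Let $s_j^2$, with
$s_j>0$, be the eigenvalues of $S$, and let $\tau_j\dy(1+s_j^2)/2$. We use
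$H_{ii}\geqslant1+\log H_{ii}$, $\prod_iH_{ii}^2=\prod_j\tau_j$ and
$\log\tau\geqslant1-1/\tau$ to get
\[
  \sum_{i\leqslant k}\frac{\ell_i^2}{\sigma_i^2}=\|H-I\|_F^2
  \leqslant\sum_j(\tau_j-1-\log\tau_j)
  \leqslant\sum_j\frac{(\tau_j-1)^2}{\tau_j}
  \leqslant\sum_j(s_j-1)^2=\W_2(I,S)^2 .
\]
Dividing the $i$-th coordinates of $X$ and $Y$ by $\sigma_i$ gives a coupling of
$\N(0,I)$ and $\N(0,S)$, and the claim follows.
\end{proof}

\section{Convex potentials with constrained gradients}\label{sec:potential}

Lower bounds on $\ell^1$ transport require test functions with bounded partial
derivatives, whereas the natural test functions for Gaussians are quadratic.
Theorem~\ref{thm:potential} converts the latter into the former. In this section
$\gamma\dy\N(0,I)$ and $G\sim\gamma$, functions inside an expectation are evaluated
at $G$, and $H^1(\gamma)$ is the Gaussian Sobolev space. For $f\in H^1(\gamma)$, the
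mean Hessian is the symmetric matrix
\[
  N(f)\dy\E\bigl[\nabla f(G)\,G^\T\bigr]=\E\bigl[f(G)(GG^\T-I)\bigr].
\]

\begin{theorem}[Convex truncation of quadratic forms]\label{thm:potential}
Let $K\subset\R^n$ be a compact convex set containing $0$, and let $M\succeq0$. There
is a convex function $f:\R^n\to\R$ such that $\nabla f\in K$ almost everywhere and
\[
  \|N(f)-M\|_F\leqslant2\,\bigl\|\dist\bigl(MG,\tfrac23K\bigr)\bigr\|_{L^2}.
\]
\end{theorem}

The proof borrows two techniques. Convexity comes from the convex envelope method of
Alvarez, Lasry and Lions~\cite{ALL}. The bound on the constraint force follows the
pattern of the integral estimates for gradient constraints and transport densities
in~\cite{BS,DEP}, and is related to the five gradients inequality of~\cite{DMSV}. In
our setting the curvature of the Gaussian weight supplies the coercive term, so no
dimensional constant appears.

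\begin{proof}
Fix $\tau\in(0,1)$, and let $M_\tau\dy M+\tau I$ and
$h(x)\dy\frac32\ip{M_\tau x}{x}$.

\step{Step 1: The Penalized Equation.}
Let $K_\tau$ be the closed $\tau$-neighborhood of $K$. Let $\Phi$ be the convolution
of $\frac1{2\tau}\dist(\cdot,K_\tau)^2$ with a smooth probability density supported
in the ball of radius $\tau$ about the origin. Then $\Phi$ is smooth, convex and
nonnegative, it vanishes on $K$, and
\begin{equation}\label{eq:Phi}
  0\preceq\nabla^2\Phi\preceq\tau^{-1}I,\qquad
  \Phi(p)\geqslant\tfrac1{2\tau}\bigl(\dist(p,K)-2\tau\bigr)_+^2 .
\end{equation}
Put $b\dy\nabla\Phi$, $\Psi(p)\dy p+b(p)$ and $a(p)\dy I+\nabla^2\Phi(p)$. The map
$b$ is monotone and Lipschitz, and it vanishes on $K$. The functional
\[
  \mathcal J(f)\dy\E\bigl[\tfrac12f^2+\tfrac12|\nabla f|^2+\Phi(\nabla f)-hf\bigr]
\]
is continuous, strictly convex and coercive on $H^1(\gamma)$. Its minimizer
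$f=f_\tau$ satisfies
\begin{equation}\label{eq:weak}
  \E\bigl[f\psi+\ip{\Psi(\nabla f)}{\nabla\psi}\bigr]=\E[h\psi],
  \qquad\forall\,\psi\in H^1(\gamma).
\end{equation}
This is a scalar, uniformly elliptic equation in divergence form with smooth data.
Hence $f\in C^\infty(\R^n)$ by interior regularity (difference quotients, the
De~Giorgi--Nash theorem and Schauder estimates; see~\cite[Chapter~4]{LU}). Thus
\begin{equation}\label{eq:strong}
  \mathcal Ff\dy f+\ip{x}{\Psi(\nabla f)}-\Tr\bigl(a(\nabla f)\nabla^2f\bigr)=h
  \quad\text{on }\R^n.
\end{equation}

\step{Step 2: Comparison and Growth.}
Suppose that $u\in C^{1,1}_{\mathrm{loc}}\cap H^1(\gamma)$ and
$\mathcal Fu\geqslant h$ almost everywhere. Integration by parts gives
$\E[u\psi+\ip{\Psi(\nabla u)}{\nabla\psi}]\geqslant\E[h\psi]$ for nonnegative
$\psi\in C_c^\infty$, and by density for all nonnegative $\psi\in H^1(\gamma)$. Take
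$\psi=(f-u)_+$ and subtract this inequality from~\eqref{eq:weak}. Since $\Psi$ is
monotone, $\E(f-u)_+^2\leqslant0$, so $f\leqslant u$. In the same way,
$\mathcal Fu\leqslant h$ implies $u\leqslant f$.

Let $\omega\dy1+\tau^{-1}$. For $\alpha>0$ we have
$0\leqslant\ip{x}{\Psi(\alpha x)}\leqslant\omega\alpha|x|^2$, and
$0\leqslant\Tr a\leqslant n\omega$. Therefore $\alpha|x|^2/2$ is a subsolution for
small $\alpha$, and $\alpha|x|^2/2+\alpha n\omega$ is a supersolution for large
$\alpha$. So there are constants $c_1,c_2>0$, depending on the data, such that
\begin{equation}\label{eq:growth}
  c_1|x|^2\leqslant f(x)\leqslant c_2(1+|x|^2).
\end{equation}

\step{Step 3: Convexity.}
Let $u\leqslant f$ be the convex envelope of $f$. It also
satisfies~\eqref{eq:growth}, so its subgradients grow at most linearly and
$u\in H^1(\gamma)$. Fix $x$ and $p\in\partial u(x)$. Because $f$ is continuous and
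superlinear, there are finitely many points $x_j$ and weights $t_j>0$ with
\[
  \sum_jt_j=1,\qquad\sum_jt_jx_j=x,\qquad\sum_jt_jf(x_j)=u(x).
\]
The affine function $u(x)+\ip{p}{\cdot-x}$ lies below $f$, and by these identities it
touches $f$ at every $x_j$. Hence $\nabla f(x_j)=p$ for all $j$.
By~\eqref{eq:growth}, the $x_j$ remain bounded when $x$ does. Moreover,
\[
  u(x+y)\leqslant\sum_jt_jf(x_j+y),\qquad\forall\,y\in\R^n,
\]
with equality at $y=0$. It follows that
$0\leqslant u(x+y)-u(x)-\ip py\leqslant c_3|y|^2$ for $|y|\leqslant1$, with $c_3$
locally uniform in $x$. Thus $u\in C^{1,1}_{\mathrm{loc}}$. It also follows that
$\nabla^2u(x)\preceq\sum_jt_j\nabla^2f(x_j)$ wherever $u$ is twice differentiable.
For a fixed gradient $p$, the operator $\mathcal F$ is affine in the point, the value
and the Hessian. Consequently, for almost every $x$,
\[
  \mathcal Fu(x)\geqslant\sum_jt_j\,\mathcal Ff(x_j)=\sum_jt_jh(x_j)\geqslant h(x).
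\]
Step~2 gives $f\leqslant u$. Hence $f=u$ is convex, and $V\dy\nabla f$ grows at most
linearly.

\step{Step 4: The Constraint Force and the Mean Hessian.}
Differentiate~\eqref{eq:strong} with respect to $x_k$, and use
$\partial_kV=\nabla V_k$. For $\psi\in C_c^\infty$ we obtain
\begin{equation}\label{eq:diff}
  \E\bigl[(2V_k+b_k(V))\,\psi+\ip{a(V)\nabla V_k}{\nabla\psi}\bigr]
  =3\,\E\bigl[(M_\tau G)_k\,\psi\bigr].
\end{equation}
Take $\psi=\chi^2V_k$, where $\chi$ is a cutoff with $0\leqslant\chi\leqslant1$ and
$|\nabla\chi|\leqslant1$. Since $I\preceq a\preceq\omega I$ and $V\in L^2(\gamma)$,
Young's inequality bounds $\E[\chi^2|\nabla V_k|^2]$ independently of $\chi$. So
$V_k\in H^1(\gamma)$, and~\eqref{eq:diff} extends to all $\psi\in H^1(\gamma)$.

First choose $\psi=b_k(V)$ and sum over $k$. The gradient terms add up to the
expectation of $\Tr\bigl(\nabla^2\Phi(V)\,\nabla^2f\,a(V)\,\nabla^2f\bigr)$, which is
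nonnegative. Hence
\[
  \E|b(V)|^2\leqslant\E\ip{3M_\tau G-2V}{b(V)}.
\]
For every $p\in K$ we have $\ip{V-p}{b(V)}\geqslant0$, because $b$ is monotone and
$b(p)=0$. The integrand on the right is therefore at most
$\dist(3M_\tau G,2K)\,|b(V)|$, and
\begin{equation}\label{eq:force}
  \|b(V)\|_{L^2}\leqslant3\,\bigl\|\dist\bigl(M_\tau G,\tfrac23K\bigr)\bigr\|_{L^2}.
\end{equation}
Next choose $\psi=x_l$, and put $\Theta\dy\E[b(V)G^\T]$. We have
$(a(V)\nabla V_k)_l=\partial_k[\Psi_l(V)]$, whose mean is $N(f)_{lk}+\Theta_{lk}$ by
Gaussian integration by parts. Thus~\eqref{eq:diff} becomes
\[
  3N(f)+\Theta+\Theta^\T=3M_\tau .
\]
Bessel's inequality gives $\|\Theta\|_F\leqslant\|b(V)\|_{L^2}$. Together
with~\eqref{eq:force}, this yields
\begin{equation}\label{eq:tau}
  \|N(f_\tau)-M_\tau\|_F
  \leqslant2\,\bigl\|\dist\bigl(M_\tau G,\tfrac23K\bigr)\bigr\|_{L^2}.
\end{equation}

\step{Step 5: Removal of the Penalty.}
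Since $\mathcal J(f_\tau)\leqslant\mathcal J(0)=0$, both $\|f_\tau\|_{H^1(\gamma)}$
and $\E\,\Phi(\nabla f_\tau)$ are bounded as $\tau\to0$. By~\eqref{eq:Phi},
$\dist(\nabla f_\tau,K)\to0$ in $L^2(\gamma)$. Let $f$ be a weak limit in
$H^1(\gamma)$ along a sequence $\tau\to0$. Convex functions form a closed convex
subset of $H^1(\gamma)$, so $f$ is convex. The functional
$f\mapsto\E\dist(\nabla f,K)^2$ is weakly lower semicontinuous, so $\nabla f\in K$
almost everywhere. Finally, $N$ is weakly continuous, and~\eqref{eq:tau} passes to
the limit.
\end{proof}

\section{Domination of couplings by affine maps}\label{sec:comparison}

This section proves the main result, Theorem~\ref{thm:main}. We first reverse the
inequality $\W_*\leqslant\W_2$ when $\Sigma_0$ is well conditioned. A decomposition
into scales then allows arbitrary variances, which is what a coordinatewise statement
requires.

\subsection{Well-conditioned covariances}

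\begin{lemma}[The expanding part]\label{lem:expand}
Let $\Sigma_0,\Sigma_1\in\SPD$, where $\Sigma_0$ has condition number at most
$\kappa$. Write the quadratic optimal map as $I+M$, and let $M=M_+-M_-$ be the
spectral decomposition of $M$ into positive and negative parts. For every
$\varepsilon\in(0,1)$,
\[
  \|M_+\Sigma_0^{1/2}\|_F
  \leqslant\theta\,\W_*(\Sigma_0,\Sigma_1)+\varepsilon\,\W_2(\Sigma_0,\Sigma_1),
  \qquad\theta\dy3\sqrt{\log(2\sqrt\kappa/\varepsilon)}.
\]
\end{lemma}

\begin{proof}
By scaling we may assume $I\preceq\Sigma_0\preceq\kappa I$. Let
$X\dy\Sigma_0^{1/2}G$ and $v_i\dy\|(M_+X)_i\|_{L^2}$, so that
$|v|=\|M_+\Sigma_0^{1/2}\|_F$. Let $Q\dy\prod_i[-\theta v_i,\theta v_i]$. A standard
normal variable $g$ satisfies $\E(|g|-s)_+^2\leqslant e^{-s^2/2}$ for $s\geqslant0$.
Hence $\|\dist(M_+X,\frac23Q)\|_{L^2}\leqslant e^{-\theta^2/9}|v|$.

Apply Theorem~\ref{thm:potential} to the matrix $\Sigma_0^{1/2}M_+\Sigma_0^{1/2}$ and
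the set $\Sigma_0^{1/2}Q$, and call the resulting function $\tilde f$. Then
\[
  \bigl\|\Sigma_0^{-1/2}N(\tilde f)-M_+\Sigma_0^{1/2}\bigr\|_F
  \leqslant2\sqrt\kappa\,e^{-\theta^2/9}|v|=\varepsilon|v|.
\]
The function $f(x)\dy\tilde f(\Sigma_0^{-1/2}x)$ is convex, and
$|\partial_if|\leqslant\theta v_i$. As $X+MX\sim\N(0,\Sigma_1)$, the Cauchy--Schwarz
inequality and then convexity give
\begin{align*}
  \theta|v|\,\W_*(\Sigma_0,\Sigma_1)
  &\geqslant\E f(X+MX)-\E f(X)\geqslant\E\ip{\nabla f(X)}{MX}\\
  &=\bigl\langle\Sigma_0^{-1/2}N(\tilde f),M\Sigma_0^{1/2}\bigr\rangle_F
  \geqslant|v|^2-\varepsilon|v|\,\W_2(\Sigma_0,\Sigma_1).
\end{align*}
The last step uses $M_+M=M_+^2$. Dividing by $|v|$ when it is nonzero finishes the
proof.
\end{proof}

\begin{lemma}\label{lem:well}
If $\Sigma_0$ has condition number at most $\kappa$, then for every
$\Sigma_1\in\SPD$,
\[
  \W_2(\Sigma_0,\Sigma_1)\leqslant C\Lambda(\kappa)\,\W_*(\Sigma_0,\Sigma_1).
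\]
\end{lemma}

\begin{proof}
We assume $I\preceq\Sigma_0\preceq\kappa I$ and relax the hypotheses on $\Sigma_1$ in
four steps. Distances written without arguments refer to the pair
$(\Sigma_0,\Sigma_1)$.

\step{Step 1: Both Condition Numbers at Most $\kappa$.}
The quadratic optimal map in the opposite direction is $I+M'$, where
$M'=-M(I+M)^{-1}$. We have $M'_+(I+M)=M_-$, and so
$\|M'_+\Sigma_1^{1/2}\|_F=\|M_-\Sigma_0^{1/2}\|_F$. Lemma~\ref{lem:expand} with
$\varepsilon=1/4$, applied in both directions, yields
\[
  \W_2\leqslant\|M_+\Sigma_0^{1/2}\|_F+\|M_-\Sigma_0^{1/2}\|_F
  \leqslant2\theta\,\W_*+\tfrac12\W_2 .
\]
This is the claim in the present case.

\step{Step 2: The Case $\Sigma_1\preceq\kappa I$.}
Both $\Sigma_0+I$ and $\Sigma_1+I$ have condition number at most $\kappa+1$. By
Lemma~\ref{lem:flow}(iii), Step~1 and the monotonicity of $\W_*$ under convolution,
$\W_2\leqslant C_0\Lambda(\kappa)\W_*$ for a universal constant $C_0$.

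\step{Step 3: The Case $\Sigma_0=I$.}
Let $\Sigma'\dy\min(\Sigma_1,1)$ in the sense of functional calculus. Then
$\W_2(\Sigma',\Sigma_1)=\|M_+\|_F$. Step~2 for the pair $(I,\Sigma')$ and the
triangle inequalities give
\[
  \W_2\leqslant\|M_+\|_F+C_0\bigl(\W_*+\|M_+\|_F\bigr).
\]
Lemma~\ref{lem:expand} with $\varepsilon=1/(2+2C_0)$ now shows that
$\W_2\leqslant C_1\W_*$ for a universal constant $C_1$. By scaling, the same holds
when $\Sigma_0$ is any multiple of $I$.

\step{Step 4: The General Case.}
Let $\Sigma'\dy\min(\Sigma_1,\kappa)$ and $\Gamma\dy\kappa I-\Sigma_0\succeq0$. The
ordered eigenvalues of $\Sigma_1+\Gamma$ dominate those of $\Sigma_1$. Hence, by
Step~3,
\[
  \W_2(\Sigma',\Sigma_1)=\bigl\|(\Sigma_1^{1/2}-\sqrt\kappa I)_+\bigr\|_F
  \leqslant\W_2(\kappa I,\Sigma_1+\Gamma)
  \leqslant C_1\W_*(\Sigma_0+\Gamma,\Sigma_1+\Gamma)\leqslant C_1\W_* .
\]
It follows that $\W_*(\Sigma_0,\Sigma')\leqslant(1+C_1)\W_*$. Step~2 for the pair
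$(\Sigma_0,\Sigma')$ gives
$\W_2\leqslant\bigl(C_1+C_0(1+C_1)\Lambda(\kappa)\bigr)\W_*$.
\end{proof}

\subsection{General covariances}

\begin{theorem}[Reverse Cauchy--Schwarz inequality]\label{thm:reverse}
For all $\Sigma_0,\Sigma_1\in\SPD$,
\[
  \W_*(\Sigma_0,\Sigma_1)\leqslant\W_2(\Sigma_0,\Sigma_1)
  \leqslant C\Lambda(\kappa(\Sigma_0))\,\W_*(\Sigma_0,\Sigma_1).
\]
\end{theorem}

\begin{proof}
Let $\kappa\dy\max(2,\kappa(\Sigma_0))$, and choose a diagonal $D$ with
$D\preceq\Sigma_0\preceq\kappa D$. Fix a coupling $(X,Y)$, and let $\delta\in\R^n$
have entries $\delta_i\dy\E|Y_i-X_i|$.

\step{Step 1: Spectral Filters and Diagonal Filters.}
For $k\in\Z$, let $t_k\dy\kappa^k$ and $Q_k(\Sigma)\dy t_k(t_kI+\Sigma)^{-1}$. Define
$H_k,F_k\in\SPD$ by
\[
  H_k^2\dy Q_{k+1}(\Sigma_0)-Q_k(\Sigma_0),\qquad
  F_k^2\dy Q_{k+1}(D)-Q_{k-1}(D).
\]
The matrices $F_k$ are diagonal. Matrix inversion reverses the semidefinite order, so
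$Q_{k+1}(\Sigma_0)\preceq Q_{k+1}(D)$ and
$Q_k(\Sigma_0)\succeq Q_k(\kappa D)=Q_{k-1}(D)$. Also $DF_k^2\preceq t_{k+1}I$.
Therefore
\begin{equation}\label{eq:filters}
  H_k^2\preceq F_k^2,\qquad\sum_{k\in\Z}F_k^2=2I,\qquad
  F_k\Sigma_0F_k\preceq\kappa^2t_kI .
\end{equation}
Moreover, $H_k^2=h_k(\Sigma_0)$, where
\begin{equation}\label{eq:hk}
  h_k(z)=\frac{(t_{k+1}-t_k)z}{(t_k+z)(t_{k+1}+z)}
  =\int_{t_k}^{t_{k+1}}\frac{z\,ds}{(s+z)^2}
  \geqslant\frac1{4z}\int_{t_k}^{t_{k+1}}\mathbf 1_{\{s\leqslant z\}}\,ds .
\end{equation}
The function $zh_k(z)$ is increasing. For $z\geqslant t_k$ it is thus at least
$t_k(\kappa-1)/(2\kappa+2)\geqslant\varepsilon_k$, where $\varepsilon_k\dy t_k/6$.

\step{Step 2: A Single Scale.}
By~\eqref{eq:filters}, the matrix $F_k\Sigma_0F_k+\varepsilon_kI$ has condition
number at most $1+6\kappa^2$. Add the same independent $\N(0,\varepsilon_kI)$ vector
to $F_kX$ and $F_kY$. Since $F_k$ is diagonal, Lemma~\ref{lem:well} gives
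\[
  \W_2(F_k\Sigma_0F_k+\varepsilon_kI,\;F_k\Sigma_1F_k+\varepsilon_kI)
  \leqslant C\Lambda(\kappa)|F_k\delta| .
\]
The matrix $U_k\dy H_kF_k^{-1}$ is a contraction by~\eqref{eq:filters}. Apply it to
both measures, and then convolve them with $\N(0,\varepsilon_k(I-U_kU_k^\T))$. We get
\begin{equation}\label{eq:onescale}
  \W_2(H_k\Sigma_0H_k+\varepsilon_kI,\;H_k\Sigma_1H_k+\varepsilon_kI)
  \leqslant C\Lambda(\kappa)|F_k\delta| .
\end{equation}
From now on we work in an orthonormal eigenbasis of $\Sigma_0$, with eigenvalues
$z_1\geqslant\dots\geqslant z_n$. Project the measures in~\eqref{eq:onescale} onto
the coordinates $j$ with $z_j\geqslant t_k$. On this subspace
$\varepsilon_kI\preceq H_k\Sigma_0H_k$, so Lemma~\ref{lem:flow}(iii) removes the
noise. As $H_k$ is diagonal in this basis and invertible, we obtain a coupling
$(X^k,Y^k)$ of the marginals of $\N(0,\Sigma_0)$ and $\N(0,\Sigma_1)$ on these
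coordinates such that
\begin{equation}\label{eq:Zk}
  \sum_{j:\,z_j\geqslant t_k}h_k(z_j)\,\E|Y^k_j-X^k_j|^2
  \leqslant C\Lambda(\kappa)^2|F_k\delta|^2 .
\end{equation}

\step{Step 3: Summation over Scales.}
Let $\ell_j$ be the numbers of Lemma~\ref{lem:chol} in the ordered eigenbasis. For
$s\in[t_k,t_{k+1}]$, the set $\{j:z_j\geqslant s\}$ is an initial segment contained
in $\{j:z_j\geqslant t_k\}$. By Lemma~\ref{lem:chol}(ii), \eqref{eq:hk}
and~\eqref{eq:Zk},
\[
  \int_{t_k}^{t_{k+1}}\sum_{j:\,z_j\geqslant s}\frac{\ell_j^2}{z_j}\,ds
  \leqslant\int_{t_k}^{t_{k+1}}\sum_{j:\,z_j\geqslant s}
    \frac{\E|Y^k_j-X^k_j|^2}{z_j}\,ds
  \leqslant C\Lambda(\kappa)^2|F_k\delta|^2 .
\]
The left sides add up to $\sum_j\ell_j^2$, while $\sum_k|F_k\delta|^2=2|\delta|^2$.
Lemma~\ref{lem:chol}(i) and Lemma~\ref{lem:flow}(ii) then give
\[
  \W_2(\Sigma_0,\Sigma_1)\leqslant2(1+\sqrt2)\Bigl(\sum_j\ell_j^2\Bigr)^{1/2}
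  \leqslant C\Lambda(\kappa)|\delta| .
\]
Taking the infimum over couplings completes the proof.
\end{proof}

\begin{theorem}[Coordinatewise domination]\label{thm:main}
Let $\mu_0=\N(m_0,\Sigma_0)$ and $\mu_1=\N(m_1,\Sigma_1)$, and put
$\kappa\dy\kappa(\Sigma_0)$ and $\Delta\dy m_1-m_0$. For every coupling $(X,Y)$ of
$\mu_0$ and $\mu_1$, there are $B\in\B$ and an affine map $T$ with $T_\#\mu_0=\mu_1$
such that, for all $i\in\{1,\dots,n\}$,
\[
  \|T(X)_i-X_i\|_{L^2}\leqslant|\Delta_i|+2r_i(B)
  \leqslant C\sqrt{1+\log\kappa}\;\E|Y_i-X_i| .
\]
\end{theorem}

\begin{proof}
Assume first that $m_0=m_1=0$. Let $\delta_i\dy\E|Y_i-X_i|$, and let
$A\dy C\Lambda(\kappa)$ be the constant of Theorem~\ref{thm:reverse}. The set
\[
  \mathcal S\dy\{t\in\R^n:\text{there is }B\in\B\text{ with }
  r_i(B)^2\leqslant t_i\text{ for all }i\}
\]
is closed, convex, upward closed and contained in $[0,\infty)^n$. Suppose that it
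does not contain $(A^2\delta_i^2)_i$. Then some vector $w$ with nonnegative entries
satisfies
\begin{equation}\label{eq:sep}
  \inf_{B\in\B}\sum_iw_ir_i(B)^2>A^2\sum_iw_i\delta_i^2 .
\end{equation}
After increasing its entries slightly, we may assume that they are all positive.

Let $F\dy\diag(\sqrt{w_1},\dots,\sqrt{w_n})$. Since $\kappa(F\Sigma_0F)=\kappa$,
Theorem~\ref{thm:reverse} applies to the laws of $FX$ and $FY$ with the same constant
$A$. It provides a coupling $(X',Y')$ of $\mu_0$ and $\mu_1$ with
$\sum_iw_i\E|Y'_i-X'_i|^2\leqslant A^2\sum_iw_i\delta_i^2$. By
Lemma~\ref{lem:flow}(i), this contradicts~\eqref{eq:sep}. Hence there is $B\in\B$
with $r_i(B)\leqslant A\delta_i$ for all $i$.

For general means, $|\Delta_i|\leqslant\E|Y_i-X_i|$, and centering at most doubles
$\E|Y_i-X_i|$. Take $B$ for the centered coupling, take $S$ from
Lemma~\ref{lem:flow}(ii), and set $T(x)\dy m_1+S(x-m_0)$.
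\end{proof}

\begin{remark}[The Union Bound]\label{rm:logn}
A dimension-dependent version does not need Section~\ref{sec:potential}. In the proof
of Lemma~\ref{lem:expand}, take
$f(x)\dy\sup\{\ip{M_+y}{x}-\frac12\ip{M_+y}{y}:M_+y\in Q\}$. This function is convex,
its gradient lies in $Q$, and $\nabla f(x)=M_+x$ whenever $M_+x\in Q$. Hence
\[
  \|\nabla f(X)-M_+X\|_{L^2}
  \leqslant(\theta+3^{1/4})\bigl(2ne^{-\theta^2/2}\bigr)^{1/4}|v| .
\]
Step~1 of Lemma~\ref{lem:well} then gives Theorems~\ref{thm:reverse}
and~\ref{thm:main} with $\Lambda(n)$ in place of $\Lambda(\kappa)$, for all
covariances. Thus $\kappa$ may be replaced by $\min(\kappa,n)$ in both theorems.
\end{remark}

\subsection{Optimality of the constant}

\begin{theorem}\label{thm:sharp}
For every $\kappa\geqslant e^4$, there exist $n\leqslant\kappa$,
$\eta\in(0,\infty)^n$ and covariances with
$I\preceq\Sigma_0\preceq\Sigma_1\preceq\kappa I$ such that
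\[
  \W_{1,\eta}(\Sigma_0,\Sigma_1)\leqslant5
  \qquad\text{and}\qquad
  \min_{B\in\B}\sum_i\eta_ir_i(B)\geqslant\tfrac17\sqrt{\log\kappa}.
\]
In view of Lemma~\ref{lem:flow}(i), the factor in~\eqref{eq:intro} must therefore be
of order at least $\sqrt{\log\kappa}$.
\end{theorem}

\begin{proof}
The idea is to represent a displacement in a $d$-dimensional subspace by a vector
with one nonzero entry, up to an error in directions of large variance.

\step{Step 1: Construction.}
Let $d\dy\lfloor\frac14\log\kappa\rfloor$, and index the coordinates by
$J\dy\{j\in\Z^d:\|j\|_1\leqslant3d\}$. Then
$n=|J|\leqslant e^{3d}(\sum_{l\in\Z}e^{-|l|})^d\leqslant e^{4d}\leqslant\kappa$. Let
$y\sim\N(0,I_d)$, and let $\xi\dy\lfloor y+\zeta\rfloor$ coordinatewise, where
$\zeta$ is independent of $y$ and uniform on $[0,1)^d$. Thus $\E[\xi\mid y]=y$. Define
\[
  \pi_j\dy\mathbb P(\xi=j),\qquad
  \sigma^2\dy\E\bigl[\xi_1^2\mathbf 1_{\{\xi\in J\}}\bigr]\leqslant\tfrac54,\qquad
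  u_j\dy\sqrt{\pi_j}\,j/\sigma .
\]
The law of $\xi$ is invariant under permutations and sign changes. So the
$n\times d$ matrix $U$ with rows $u_j$ has orthonormal columns. Complete it to an
orthogonal matrix $(U,U')$, put $P\dy UU^\T$, and set
\[
  \Sigma_0\dy P+\kappa(I-P),\qquad\Sigma_1\dy\Sigma_0+P,\qquad
  \eta_j\dy|u_j|/\sqrt d+1/\sqrt n .
\]
Note that $|\eta|\leqslant2$.

\step{Step 2: Lower Bound for Splittings.}
On the range of $P$, the matrix $\bar\Sigma$ is multiplication by $3/2$. Let $B_j$
and $P_j$ denote rows. For $B\in\B$,
\[
  d=\Tr\bigl(P(B+B^\T)\bigr)=2\sum_j\ip{B_j}{P_j}
  \leqslant\sqrt6\sum_jr_j(B)|u_j|\leqslant\sqrt{6d}\sum_j\eta_jr_j(B).
\]
Since $d\geqslant\frac18\log\kappa$, the second assertion follows.

\step{Step 3: Upper Bound for $\W_{1,\eta}$.}
Write $X=Uy+\sqrt\kappa\,U'z$, where $z$ is standard Gaussian and independent of
$(y,\xi)$. Let $f$ be smooth with bounded second derivatives and
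$|\partial_jf|\leqslant\eta_j$. Put $V\dy\E[\nabla f(X)\mid y]$ and $F\dy U'^\T V$.
Integration by parts in $z$ gives $F=\kappa^{-1/2}\E[f(X)z\mid y]$. Bessel's
inequality in $z$ then gives $\|\nabla_yF\|_F\leqslant\kappa^{-1/2}|\eta|$. By the
Gaussian Poincar\'e inequality, $\|F-\E F\|_{L^2}\leqslant\kappa^{-1/2}|\eta|$. Also
$|\E F|\leqslant|\eta|$.

Let $v\dy\sigma\pi_\xi^{-1/2}e_\xi$ if $\xi\in J$, and $v\dy0$ otherwise, where
$(e_j)$ is the standard basis. Then $|\E v|\leqslant\sigma$,
$\|v\|_{L^2}=\sigma\sqrt n$, and
\[
  U\xi=v-U'U'^\T v+U\xi\,\mathbf 1_{\{\xi\notin J\}} .
\]
If $\xi\notin J$, then $\|y\|_1>2d$ and so $|y|^2>4d$. In that case
$|\xi|^2\leqslant\frac94|y|^2\leqslant(|y|^2-d)^2/d$. The last term in the display
thus has $L^2$ norm at most $\sqrt2$. Moreover,
$|\E\ip Vv|\leqslant\sigma\sum_j\sqrt{\pi_j}\,\eta_j\leqslant\sigma|\eta|$. Hence
\begin{align*}
  \bigl|\E\Tr(P\nabla^2f(X))\bigr|&=|\E\ip V{Uy}|=|\E\ip V{U\xi}|
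  \leqslant\sigma|\eta|+|\E\ip F{U'^\T v}|+\sqrt2\,|\eta|\\
  &\leqslant\bigl(2\sigma+\sigma\sqrt{n/\kappa}+\sqrt2\bigr)|\eta|\leqslant10 .
\end{align*}
The same bound holds for $f_t\dy f*\N(0,tP)$. For $Y\sim\N(0,\Sigma_1)$ we obtain
\[
  \E f(Y)-\E f(X)=\frac12\int_0^1\E\Tr\bigl(P\nabla^2f_t(X)\bigr)\,dt\leqslant5 .
\]
Mollification and Kantorovich--Rubinstein duality give the first assertion.
\end{proof}

\section{Separable transport costs between Gaussians}\label{sec:formula}

Theorem~\ref{thm:main} controls every coordinate, so it applies to a whole class of
separable costs at once. Let $c(x)\dy\sum_ic_i(|x_i|)$, where each $c_i$ is a convex
increasing bijection of $[0,\infty)$. We assume that, for some $q\geqslant1$,
\begin{equation}\label{eq:doubling}
  c_i(st)\leqslant s^qc_i(t),\qquad\forall\,s\geqslant1,\ t\geqslant0 .
\end{equation}
This covers the costs~\eqref{eq:LZcost} with arbitrary weights for both families
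evaluated in~\cite{LZ}: the powers $\varphi(t)=t^p$, where $q=p$, and the Huber
functions, where $q=2$. Let $\mathcal T_c(\mu_0,\mu_1)$ be the infimum of
$\E\,c(Y-X)$ over all couplings.

\begin{theorem}\label{thm:formula}
With the notation of Theorem~\ref{thm:main}, consider the convex program
\[
  \mathcal R_c(\mu_0,\mu_1)\dy\min_{B+B^\T=\Sigma_1-\Sigma_0}\
  \sum_{i=1}^nc_i\Bigl(|\Delta_i|+\sqrt{(B\bar\Sigma^{-1}B^\T)_{ii}}\Bigr).
\]
Let $T$ be the affine map obtained from a minimizer through
Lemma~\ref{lem:flow}(ii), and let $A_q\dy\E\max(1,2|g|)^q$ with $g\sim\N(0,1)$. Then,
for $X\sim\mu_0$,
\[
  \bigl(C\Lambda(\kappa)\bigr)^{-q}\,\mathcal R_c\leqslant\mathcal T_c
  \leqslant\E\,c(T(X)-X)\leqslant A_q\,\mathcal R_c .
\]
In the case $c_i(t)=\eta_it$, we have
\begin{equation}\label{eq:l1}
  \frac{\mathcal R_c(\mu_0,\mu_1)}{C\sqrt{1+\log\kappa}}
  \leqslant\W_{1,\eta}(\mu_0,\mu_1)\leqslant2\,\mathcal R_c(\mu_0,\mu_1).
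\end{equation}
\end{theorem}

\begin{proof}
Given a coupling, take $B$ from Theorem~\ref{thm:main}. By~\eqref{eq:doubling} and
Jensen's inequality,
\[
  \mathcal R_c\leqslant\sum_ic_i\bigl(C\Lambda(\kappa)\E|Y_i-X_i|\bigr)
  \leqslant\bigl(C\Lambda(\kappa)\bigr)^q\,\E\,c(Y-X).
\]
Now let $B$ be a minimizer. The variable $T(X)_i-X_i$ has the law of
$\Delta_i+s_ig$, where $0\leqslant s_i\leqslant2r_i(B)$. Since
$|\Delta_i+s_ig|\leqslant\max(1,2|g|)\,(|\Delta_i|+r_i(B))$, the upper bound follows
from~\eqref{eq:doubling}. For~\eqref{eq:l1}, use instead
$\E|\Delta_i+s_ig|\leqslant|\Delta_i|+s_i$.
\end{proof}

The program in~\eqref{eq:l1} is a second-order cone program. When one measure has
independent coordinates, triangular splittings suffice.

\begin{corollary}\label{cor:cholesky}
Let $\Sigma_0=\diag(\sigma_1^2,\dots,\sigma_n^2)$, and let $\Sigma_1\in\SPD$ be
arbitrary. For an ordering $\pi$ of the coordinates, let $L^\pi$ be the Cholesky
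factor of $\bar\Sigma$ in that order. Let $\ell_i^\pi$ be the norm of the row of
$L^\pi-\Sigma_0^{1/2}$ that belongs to coordinate $i$. Then
\[
  \W_{1,\eta}(\mu_0,\mu_1)\asymp
  \sum_i\eta_i|\Delta_i|+\min_\pi\sum_i\eta_i\ell_i^\pi ,
\]
where $\asymp$ denotes two-sided bounds with universal constants.
\end{corollary}

\begin{proof}
By~\eqref{eq:l1} and Lemma~\ref{lem:chol}(i), it suffices to show that
$\min_\pi\sum_i\eta_i\ell_i^\pi\leqslant2\sum_i\eta_ir_i(B)$ for every $B\in\B$.
Choose any numbers $s_i>2r_i(B)$, and order the coordinates so that
$w_i\dy\eta_i\sigma_i^2/s_i$ is nonincreasing. Lemma~\ref{lem:flow}(ii) and
Lemma~\ref{lem:chol}(ii) give
$\sum_{i\leqslant k}\ell_i^2/\sigma_i^2\leqslant\sum_{i\leqslant k}s_i^2/\sigma_i^2$
for all $k$. Summation by parts against $w$ yields
$\sum_i\eta_i\ell_i^2/s_i\leqslant\sum_i\eta_is_i$. By the Cauchy--Schwarz
inequality, $\sum_i\eta_i\ell_i\leqslant\sum_i\eta_is_i$. Finally, let $s_i$ decrease
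to $2r_i(B)$.
\end{proof}

\begin{remark}[Failure of the Quadratic Optimal Map]\label{rm:brenier}
The affine map has to be adapted to the cost. Let
$u\dy(0,1,\dots,1)^\T/\sqrt{n-1}$, $\Sigma_0\dy I$ and
$\Sigma_1\dy I+\frac12(e_1u^\T+ue_1^\T)$. Consider the map that replaces $x_1$ by
$\frac{\sqrt3}2x_1+\frac12\ip ux$ and fixes the other coordinates. It transports
$\N(0,\Sigma_0)$ to $\N(0,\Sigma_1)$ with $\ell^1$ cost less than $1$. The quadratic
optimal map is $\Sigma_1^{1/2}$. For $j\geqslant2$, its $(j,1)$ entry is
$\frac12(\sqrt{3/2}-\sqrt{1/2})u_j\geqslant u_j/4$, so its $\ell^1$ cost is at least
$\sqrt{(n-1)/(8\pi)}$. In particular, the expression derived
in~\cite[Section~5]{LZ} from the quadratic optimal map is in general only an upper
bound when that map is not diagonal, even with equal weights.
\end{remark}

\section{Applications to mixtures and stationary processes}\label{sec:app}

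\subsection{Optimal transport between Gaussian mixtures}

Let $\nu_0=\sum_j\alpha_j\mu_{0,j}$ and $\nu_1=\sum_k\beta_k\mu_{1,k}$ be finite
Gaussian mixtures. The component-level transport cost of~\cite{DD,DEN,LZ} is
\[
  \mathcal M_c(\nu_0,\nu_1)\dy\min_{w\in\Pi(\alpha,\beta)}
  \sum_{j,k}w_{jk}\,\mathcal T_c(\mu_{0,j},\mu_{1,k}),
\]
where $\Pi(\alpha,\beta)$ is the set of couplings of the weights. For the
cost~\eqref{eq:LZcost}, the mixture metric of~\cite{LZ} is
$\varphi^{-1}(\mathcal M_c)$. Replace each $\mathcal T_c$ by $\mathcal R_c$ in this
linear program. Let $\widehat{\mathcal M}_c$ be the resulting value, let $\hat w$ be
a minimizer, and let $T_{jk}$ be the affine maps of Theorem~\ref{thm:formula}.

\begin{corollary}
Suppose that the covariance $\Sigma$ of every component of $\nu_0$ satisfies
$\kappa(\Sigma)\leqslant\kappa$. Then
$\hat\gamma\dy\sum_{j,k}\hat w_{jk}(\mathrm{Id},T_{jk})_\#\mu_{0,j}$ is a coupling of
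$\nu_0$ and $\nu_1$, and
\[
  \mathcal M_c\leqslant\int c(y-x)\,d\hat\gamma(x,y)
  \leqslant A_q\widehat{\mathcal M}_c
  \leqslant A_q\bigl(C\Lambda(\kappa)\bigr)^q\mathcal M_c .
\]
\end{corollary}

\begin{proof}
For the first two inequalities, average the bounds of Theorem~\ref{thm:formula} with
the weights $\hat w$. For the last one, use weights that are optimal for
$\mathcal M_c$.
\end{proof}

The guarantee does not depend on the dimension, the number of components, the scales
of the features or the covariances of the target.

\subsection{Stationary Gaussian processes}

Consider two centered stationary Gaussian sequences with covariances
$\int_0^1e^{2\pi\mathrm ikt}f_a(t)\,dt$, where $a\in\{0,1\}$ and the spectral
densities $f_a$ are integrable and nonzero. Let $\bar\rho_p$ be the infimum of
$\E|Y_0-X_0|^p$ over stationary couplings. Let $\Sigma_a^{(n)}$ be the covariance of
$n$ consecutive terms. Gray, Neuhoff and Shields~\cite{GNS} proved that
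\begin{equation}\label{eq:GNS}
  \bar\rho_2=\sup_n\frac1n\W_2\bigl(\Sigma_0^{(n)},\Sigma_1^{(n)}\bigr)^2
  =\bigl\|\sqrt{f_0}-\sqrt{f_1}\bigr\|_{L^2(0,1)}^2 .
\end{equation}
A bound that loses $\sqrt{\log n}$ does not survive the limit $n\to\infty$, but
Lemma~\ref{lem:well} does.

\begin{corollary}
If $s\leqslant f_0\leqslant\kappa s$ almost everywhere for some $s>0$, then for every
$f_1$,
\[
  \frac{\|\sqrt{f_0}-\sqrt{f_1}\|_{L^2(0,1)}}{C\sqrt{1+\log\kappa}}
  \leqslant\bar\rho_1\leqslant
  \sqrt{\frac2\pi}\,\bigl\|\sqrt{f_0}-\sqrt{f_1}\bigr\|_{L^2(0,1)} .
\]
\end{corollary}

\begin{proof}
For the upper bound, pass one white noise through the filters $\sqrt{f_0}$ and
$\sqrt{f_1}$. For the lower bound, note that $\Sigma_0^{(n)}$ has condition number at
most $\kappa$. Restricting stationary couplings to $n$ terms gives
$\W_*(\Sigma_0^{(n)},\Sigma_1^{(n)})\leqslant\sqrt n\,\bar\rho_1$. Now combine
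Lemma~\ref{lem:well} with~\eqref{eq:GNS}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Affine maps are seldom exactly optimal for non-quadratic costs. Between Gaussians,
however, they match any coupling in all coordinates simultaneously, up to a factor of
order $\sqrt{1+\log\kappa}$, and this order is sharp. Separable transport costs can
therefore be evaluated within a dimension-free factor by a convex program, and
component-level transport is available for correlated components.

Three questions remain. We have not optimized the universal constants, and the best
constant for $\kappa=1$ would be of interest. When both correlation matrices are very
badly conditioned, Theorem~\ref{thm:sharp} shows that a formula with universal
constants must take non-Gaussian couplings into account, and we do not have one.
Finally, our argument uses stability under convolution, so its extension to other
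location-scale families is open.

\end{document}
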